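# Fitting a Least Squares Convex Polyhedral Surface with Few Faces in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract—**Let $E_k$ be the least weighted squared error with which the maximum of $k$ affine functions, or planes, can fit $n$ rational data points $(x_i,y_i)$, where $x_i\in R^m$. For fixed $m$, with $k$ part of the input and with no statistical assumption, we give a deterministic polynomial time algorithm which approximates $E_k$ by a convex surface having a controlled number of planes. For $m\le2$, it attains error at most $15E_k$ with $O(k)$ planes. For every $m$ and $0<\varepsilon\le1$, it attains error at most $(1+\varepsilon)E_k$ with $(2k/\varepsilon)^{O(m)}$ planes. For every fixed $\delta>0$, it attains error $O(E_k)$ with $O(k^{\lceil m/2\rceil+\delta})$ planes. Unless P = NP, the exponent $\lceil m/2\rceil$ is the best possible for $m=4$, and an exponent linear in $m$ is necessary for error $(1+\varepsilon)E_k$ when $\varepsilon$ is small in terms of $m$. The method is to split the weight of every data point among several planes by a linear program.

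**Keywords—**Least squares regression, Max-affine regression, Polyhedral surface, Split weights, Convexity, Approximation algorithms, Complexity.

## 1. INTRODUCTION

A convex function given as the maximum of a few affine functions is easy to store, to interpret and to insert into a linear program. Fitting such a function to data is therefore a standard task in optimization and statistics [2–6]. The task is not a convex problem, because one must decide which data points are served by which plane.

Kundu and Ubhaya [1] solved the continuous fitting problem for two pieces in one variable in linear time. They showed that an optimal fit consists of two regression lines which may share the weight of one data point. They left open the corresponding problem for polyhedral surfaces over $R^m$. Every fit with two pieces is convex or concave, and we study their open problem for convex surfaces with any number of faces. The concave case follows by a change of sign.

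### The Convex k-Plane Fit Problem

Let $p_i=(x_i,y_i)$, $1\le i\le n$, have distinct *sites* $x_i\in R^m$ and weights $w_i>0$. All data are rational. A *plane* is an affine function $L$ on $R^m$, which we identify with its coefficient vector in $R^{m+1}$. A finite set of planes defines the *fit* $f=\max L$, whose error is
$$E(f)=\sum_i w_i\,(y_i-f(x_i))^2 .$$
Let $E_k$ be the least error of a fit with at most $k$ planes. For $k=1$ this is linear regression, and for $k\ge n$ it is a convex quadratic program. We assume $k\le n$. Throughout, $m$ is fixed, and implied constants may depend on it.

In this article, we develop one polynomial time algorithm (Sections 2–4). According to the choice of its parameters, it returns a fit with

- (a) $O(k)$ planes and error at most $15E_k$, if $m\le2$;
- (b) $O((k/\varepsilon)^{m+2}\log(2k/\varepsilon))$ planes and error at most $(1+\varepsilon)E_k$, for $0<\varepsilon\le1$;
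- (c) at most $Ck^{\lceil m/2\rceil+\delta}$ planes and error at most $CE_k$, where $\delta>0$ and $C=C(m,\delta)$.

In Section 5 we prove two limits, assuming P $\ne$ NP. For $m\ge4$, no constant factor in the error can be guaranteed with $O(k^{2-\delta})$ planes. Thus (a) does not extend to $m=4$, where (c) has the best possible exponent. Moreover, the exponent of $k$ in (b) must grow linearly with $m$.

Earlier work on this problem includes partitioning methods [2,3], integer programming [4], and convergence results for data drawn from a statistical model [5,6]. For $m\ge2$, we know of no earlier polynomial time method which, on arbitrary data, bounds both the ratio of its error to $E_k$ and its number of planes independently of $n$. Approximation algorithms for fits which need not be convex are given in [7] for curves and in [8] for surfaces under a uniform tolerance.

The closest results are those of Mitchell and Suri [9], Clarkson [10], and Brönnimann and Goodrich [11]. They find a polytope with few faces when the permitted deviations are *prescribed*, so that each plane can be tested for admissibility on its own. In least squares the deviations must be chosen. A site which is overshot by many planes is charged only once, and hence planes far apart are coupled.

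We choose the deviations by making the split weights of [1] the variables of a linear program. Its constraints are related to those used for facility location and red-blue set cover [12]. Our main task is to show that the tolerances read off from this program can always be met by few planes. The covering method of [11,13] then finds such planes.

## 2. BASIC OBSERVATIONS AND RESULTS

We use Helly's theorem in the space of planes: a finite family of convex sets in $R^{m+1}$ has a common point if every subfamily of at most $m+2$ sets has one. We also use two known results. The first is Haussler's packing bound [14] for a class of pseudo-dimension at most $m+2$. The second is a form of Matoušek's partition theorem for shallow hyperplanes [15].

**LEMMA 2.1.** *Let $\phi:R\to[0,1]$ be nondecreasing, let $\mu$ be a finitely supported probability measure on $R^{m+1}$, and let $0<\rho\le1$. Every finite family of functions $\phi\circ v$, with $v$ affine, has a subfamily of $O(\rho^{-(m+2)})$ members such that each member of the family is within $\rho$ of one of these in $L_1(\mu)$.* ∎

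**LEMMA 2.2.** *For $d\ge4$ there is $c=c(d)\ge1$ with the following property. If $r\ge5$, any $N\ge r^2$ points in general position in $R^d$ can be partitioned into classes of between $N/r$ and $4N/r$ points, so that every open halfspace containing at most $N/r$ of the points meets at most $c\,r^{1-1/\lfloor d/2\rfloor}$ classes.* ∎

We assume that the sites affinely span $R^m$. Otherwise we work in their affine hull, which only lowers $m$. Let $0<\varepsilon\le1$ be rational. We first reduce the problem to a finite set of planes.

**LEMMA 2.3.** *In time polynomial in the input length and $1/\varepsilon$, one can compute a set $\mathcal P$ of planes, at most $k$ of which define a fit with error at most $(1+\varepsilon)E_k$.*

**PROOF.** If we fix which plane attains the maximum at each site, the problem becomes a rational convex quadratic program. Hence $E_k$ is attained by a fit $f^*$ and is a rational number of polynomial length. We can therefore list polynomially many numbers, namely $0$ and powers of $2$, one of which satisfies $\sqrt{E_k}\le\rho\le2\sqrt{E_k}$.

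Choose rationals $\omega_i$ with $\sqrt{w_i}\le\omega_i\le2\sqrt{w_i}$. Put $N=\lceil6n/\varepsilon\rceil$ and $h_i=\rho/(N\omega_i)$. The numbers $y_i+jh_i$, with $j$ an integer and $|j|\le2N$, are the *grid values* at $x_i$. Let $\mathcal P$ contain, for each listed $\rho$, all planes which take grid values at $m+1$ affinely independent sites.

For the correct $\rho$ we have $|f^*(x_i)-y_i|\le2Nh_i$. So there are grid values $a_i\le f^*(x_i)\le b_i$ with $b_i-a_i\le h_i$. Each plane $L^*$ of $f^*$ lies in the polyhedron
$$\{L:\ L(x_i)\le b_i\text{ for all }i,\quad L(x_i)\ge a_i\text{ whenever }L^*(x_i)=f^*(x_i)\}.$$
This polyhedron contains no line, and so it has a vertex, which belongs to $\mathcal P$. Replace each $L^*$ by such a vertex. The resulting fit satisfies $a_i\le f(x_i)\le b_i$ for all $i$. Hence
$$\sqrt{E(f)}\le\sqrt{E_k}+\sqrt n\,\rho/N\le(1+\varepsilon/3)\sqrt{E_k},$$
and $(1+\varepsilon/3)^2\le1+\varepsilon$. ∎

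We now split each weight $w_i$ into parts $\lambda_i(L)w_i$, $L\in\mathcal P$. For a set $A$ of planes, $\lambda_i(A)$ denotes the sum of $\lambda_i(L)$ over $A\cap\mathcal P$, and similarly for $z(A)$.

**PROBLEM SW (Split Weight Problem).** Find nonnegative $\lambda_i(L)$ and $z(L)$ so as to
$$\text{minimize}\quad\sum_i\sum_{L\in\mathcal P}\lambda_i(L)\,w_i\,(y_i-L(x_i))^2,$$
subject to
$$\lambda_i(\mathcal P)=1,\qquad\lambda_i(L)\le z(L),\qquad z(\mathcal P)\le k,\tag{2.1}$$
$$\lambda_j\{L:L(x_i)\ge t\}\le\lambda_i\{L:L(x_i)\ge t\}\quad\text{for all }i,j,t.\tag{2.2}$$

Only the values $t=L(x_i)$, $L\in\mathcal P$, matter in (2.2), so SW is a linear program of polynomial size. Constraint (2.2) says that, at $x_i$, the planes serving $p_i$ are stochastically at least as high as those serving any other point.

The fit of Lemma 2.3 gives a feasible solution: let $z$ be the indicator of its planes, and concentrate $\lambda_i$ on a plane which attains the maximum at $x_i$. Fix an optimal solution of SW. Let $g_i$ and $\sigma_i^2$ be the mean and variance of $L(x_i)$ under $\lambda_i$. Then
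$$\sum_iw_i\big((y_i-g_i)^2+\sigma_i^2\big)\le(1+\varepsilon)E_k.\tag{2.3}$$

Given $\beta>0$, choose rational tolerances $d_i\ge0$ with $\beta^2\sigma_i^2\le d_i^2\le(1+\varepsilon)\beta^2\sigma_i^2$. In the space of all planes, define
$$H_i=\{L:L(x_i)\ge g_i-d_i\},\qquad R_i=\{L:L(x_i)>g_i+d_i\},\qquad K=R^{m+1}\setminus\bigcup_iR_i .$$
The set $K$ is a convex polyhedron. A *cover* is a finite subset of $K$ which meets every $H_i$. Its planes need not belong to $\mathcal P$.

**PROPOSITION 2.4.** *Let $\eta=1/(1+\beta^2)$.*

*(a) The fit defined by any cover has error at most $(1+\varepsilon)^2(1+\beta^2)E_k$.*

*(b) Each set $K\cap H_i$ is nonempty.*

*(c) For all $i$ and $j$, $\lambda_i(H_i)\ge1-\eta$ and $\lambda_i(R_j)\le\eta$.*

**PROOF.** The fit of a cover satisfies $|f(x_i)-g_i|\le d_i$. By the Cauchy–Schwarz inequality,
$$(|y_i-g_i|+d_i)^2\le\big(1+(1+\varepsilon)\beta^2\big)\big((y_i-g_i)^2+\sigma_i^2\big),$$
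and (a) follows from (2.3).

The mean plane $\sum_L\lambda_i(L)L$ equals $g_i$ at $x_i$. By (2.2), it is at most $g_j$ at every $x_j$. This proves (b).

Cantelli's inequality gives $\lambda_i(H_i)\ge1-\eta$ and $\lambda_j(R_j)\le\eta$, while (2.2) gives $\lambda_i(R_j)\le\lambda_j(R_j)$. This proves (c). ∎

A *packing* is a vector $u\ge0$ such that $\sum\{u_i:L\in H_i\}\le1$ for every $L\in K$. By (b), each $u_i\le1$. Let $\tau$ be the largest total weight $\sum u_i$ of a packing. Clearly $\tau\ge1$, and $\tau$ is at most the size of any cover. We show in Section 4 that a cover of size not much larger than $\tau$ can be computed.

We put $q_i=(x_i,g_i-d_i)\in R^{m+1}$. These points are distinct, and $L\in H_i$ if and only if $q_i$ lies on or below the graph of $L$.

## 3. MAIN RESULTS

In this section, we bound $\tau$ independently of $n$. We begin with surfaces over the plane. The first half of the next proof uses the sampling argument of Clarkson and Shor [16], as applied to packings by Chan and Har-Peled [17].

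**THEOREM 3.1.** *If $m\le2$ and $\beta^2=13$, then $\tau\le896k$.*

**PROOF.** We recall two facts about a polytope of dimension at most three with $h$ vertices. It has at most $3h$ edges, and its vertices in any halfspace induce a connected subgraph of its graph.

It follows that halfspaces cut off at most $4s$ two-element subsets from a set of $s$ points. Indeed, such a subset which consists of two vertices of the convex hull is an edge. A point which is not a vertex is a convex combination of at most four vertices, and its partner must be one of these.

Let $u$ be a packing of total weight $\tau$. Call $i\ne j$ *compatible* if $K\cap H_i\cap H_j\ne\emptyset$, and fix a plane $L_{ij}$ in this set. Select each index $i$ independently with probability $u_i/2$. With probability at least $u_iu_j/8$, a compatible pair $i,j$ is selected and no other $l$ with $L_{ij}\in H_l$ is selected. In that event, a halfspace cuts off exactly $q_i$ and $q_j$ from the selected points. Taking expectations, we obtain
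$$\sum\{u_iu_j:\ i<j\text{ compatible}\}\le8\cdot4\cdot\tau/2=16\tau .$$
Now select each $i$ with probability $u_i/32$, and delete one member of each selected compatible pair. The expected number of remaining indices is at least $\tau/32-16\tau/32^2=\tau/64$. Hence there is a set $I$ with no compatible pair and $|I|\ge\tau/64$.

It remains to show that $|I|\le14k$. For $i\in I$, a plane of $K\cap H_i$ cuts off $q_i$ alone from $\{q_j:j\in I\}$. So all these points are vertices of their convex hull. Let $G$ be the graph of this hull.

For distinct $i,j\in I$, apply Helly's theorem to $H_i$, $H_j$ and the halfspaces defining $K$. Some subfamily of at most four has empty intersection. By Proposition 2.4(b), it contains both $H_i$ and $H_j$. Thus $H_i\cap H_j$ is covered by at most two of the sets $R_l$, and so $\lambda_i(H_i\cap H_j)\le2\eta$.

Let $A_i$ be the set of planes which lie in $H_i$ and in no other $H_j$, $j\in I$. By connectivity, a plane of $H_i\setminus A_i$ lies in $H_j$ for some neighbor $j$ of $i$ in $G$. Therefore $\lambda_i(A_i)\ge1-\eta-2\eta\deg(i)$. The sets $A_i$ are disjoint, the degrees sum to at most $6|I|$, and $\eta=1/14$. By (2.1),
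$$k\ge\sum_{i\in I}z(A_i)\ge\sum_{i\in I}\lambda_i(A_i)\ge(1-13\eta)|I|=|I|/14.\qquad∎$$

For an error close to $E_k$, we must take $\beta$ small. The individual planes serving a point may then lie outside $K$, and we use averages of them instead.

**THEOREM 3.2.** *For every $m$ and $0<\beta\le1$, there is a cover of size $O((k/\beta^2)^{m+2})$. Consequently, $\tau=O((k/\beta^2)^{m+2})$.*

**PROOF.** Let $T=10\sqrt{m+2}/\beta$, and define the affine function
$$v_i(L)=(L(x_i)-g_i)/\sigma_i .$$
If $\sigma_i=0$, replace the denominator by a positive number so small that $v_i(L)\le-T$ for every $L\in\mathcal P$ with $L(x_i)<g_i$. Under $\lambda_i$, the variable $v_i$ has mean $0$ and variance at most $1$. Write $[v]$ for the truncation of $v$ to $[-T,T]$.

Apply Lemma 2.1 with $\phi(v)=([v]+T)/(2T)$, $\mu=z/z(\mathcal P)$ and $\rho=1/(2kT^2)$. We obtain $O((kT^2)^{m+2})$ representative indices, and we may assign each $i$ to a representative $j$ so that
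$$\sum_Lz(L)\,\big|[v_i(L)]-[v_j(L)]\big|\le1/T.\tag{3.1}$$
We claim that one plane of $K$ lies in every $H_i$ with $i$ assigned to $j$. By Helly's theorem, it suffices to find such a plane for each set $S$ of at most $m+2$ of these indices.

Let $L$ be random with distribution $\lambda_j$, and let $F$ be the event that $v_i(L)>-T$ for all $i\in S$. If $v_i\le-T$, then either $v_j\le-T/2$ or $|[v_i]-[v_j]|\ge T/2$. The first event has probability at most $4/T^2$. The second has probability at most $2/T^2$, by (3.1) and $\lambda_j\le z$. Hence
$$\pi:=1-\Pr(F)\le6(m+2)/T^2=0.06\beta^2 .$$
We show that the conditional mean $L^*=\mathbb E(L\mid F)$ is the required plane.

First, consider any site $x_l$. By (2.2), we may couple $L$ with a variable $Z\ge L(x_l)$ which has mean $g_l$ and variance $\sigma_l^2$. Then
$$\mathbb E\big((Z-g_l)1_F\big)=-\mathbb E\big((Z-g_l)(1-1_F)\big)\le\sigma_l\sqrt\pi .$$
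It follows that $L^*(x_l)-g_l\le\sigma_l\sqrt\pi/(1-\pi)\le\beta\sigma_l$. Thus $L^*\in K$.

Next, let $i\in S$. If $\sigma_i=0$, then $L(x_i)\ge g_i$ on $F$, and so $L^*\in H_i$. Otherwise, note that $v_i\ge[v_i]$ on $F$, and that $[v_j]\ge v_j-v_j^2/T$ always. Hence
$$\mathbb E(v_i1_F)\ge\mathbb E([v_j]1_F)-1/T\ge\mathbb E(v_j1_F)-2/T\ge-\sqrt\pi-2/T\ge-0.45\beta .$$
Since $1-\pi\ge0.94$, we get $v_i(L^*)\ge-\beta$, and again $L^*\in H_i$. ∎

For large $\beta$, the exponent can be roughly halved. We need the following observation, which says that a typical plane serving $p_i$ covers only a small part of any heavy packing.

**LEMMA 3.3.** *There is $A=A(m,\eta)\ge1$ such that, for every packing $u$ and every $i$,*
$$\sum_ju_j\lambda_i(H_j)\le(m+3)\eta\sum_ju_j+A .$$

**PROOF.** Apply Lemma 2.1 to the indicators of the $H_j$, with $\mu=\lambda_i$ and $\rho=\eta$. The indices fall into at most $A$ classes. Each class has a representative halfspace $H$ with $\lambda_i(H\triangle H_j)\le\eta$ for all its members $j$.

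If $\lambda_i(H)\le(m+2)\eta$, then $\lambda_i(H_j)\le(m+3)\eta$ throughout the class.

Suppose that $\lambda_i(H)>(m+2)\eta$. Each $H_j$ of the class, and each halfspace defining $K$, omits a part of $H$ of measure at most $\eta$. So any $m+2$ of these halfspaces have a common point. By Helly's theorem, one plane of $K$ lies in all the $H_j$ of the class. The class therefore has $u$-weight at most $1$. Summing over the classes proves the lemma. ∎

**THEOREM 3.4.** *For $m\ge3$ and $\delta>0$, there are $\beta$ and $C$, depending only on $m$ and $\delta$, such that $\tau\le Ck^{\lceil m/2\rceil+\delta}$.*

**PROOF.** We estimate in two ways the information which a plane carries about the data point it serves. Logarithms are to base $2$. Put $\kappa=\lceil m/2\rceil=\lfloor(m+1)/2\rfloor$, and let $c=c(m+1)$ be as in Lemma 2.2. Choose an integer $r\ge5$ so large that
$$\frac{\log r}{\kappa}-5-\log c\ge\frac{\log r}{\kappa+\delta}.\tag{3.2}$$
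Take $\beta^2=(m+3)r^2$, so that $(m+3)\eta\le1/r^2$.

Let $u$ be a rational packing of total weight $\tau$, with common denominator $M$. Replace each $q_i$ by $Mu_i$ copies of weight $1/M$. Raise the graphs of the finitely many $L\in\mathcal P$ slightly, and perturb the copies into general position. We may then suppose that the open halfspace below $L$ contains exactly the copies of those $q_i$ with $L\in H_i$.

Partition the copies recursively by Lemma 2.2, splitting every class of weight at least $Ar^2$, where $A$ comes from Lemma 3.3. A child has at least $1/r$ of the weight of its parent. So every leaf of the resulting tree has depth at least
$$\log(\tau/(Ar^2))/\log r.\tag{3.3}$$

Choose a copy $a$ uniformly at random. If it is a copy of $q_i$, choose $L$ with distribution $\lambda_i$. The mutual information $I(a;L)$ is at most the average relative entropy of $\lambda_i$ with respect to any fixed probability measure. Taking this measure to be $z/z(\mathcal P)$ and using (2.1), we obtain
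$$I(a;L)\le\log k.\tag{3.4}$$

Now condition on the event that $a$ lies in a given class $B$ which is split. Let $Y$ be the child containing $a$. Its entropy is at least $\log(r/4)$.

The weights of the copies in $B$ form a packing. By Lemma 3.3, whatever $a$ may be, the expected fraction of $B$ below $L$ is at most $2/r^2$. Call the outcome *good* if $a$ lies below $L$ and at most a fraction $1/r$ of $B$ does. The outcome fails to be good with probability at most $\eta+2/r\le3/r$.

Given $L$ and a good outcome, $Y$ has at most $c\,r^{1-1/\kappa}$ possible values. In any case it has at most $r$. Allowing one bit to say whether the outcome is good, the entropy of $Y$ given $L$ is at most
$$1+\log(c\,r^{1-1/\kappa})+(3/r)\log r\le3+\log c+(1-1/\kappa)\log r .$$
By (3.2), we conclude that $I(Y;L\mid a\in B)\ge(\log r)/(\kappa+\delta)$.

The chain rule and (3.3) now give
$$I(a;L)\ge\sum_{B\text{ split}}\Pr(a\in B)\,I(Y;L\mid a\in B)\ge\frac{\log(\tau/(Ar^2))}{\kappa+\delta}.$$
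Comparing with (3.4), we obtain $\tau\le Ar^2k^{\kappa+\delta}$. ∎

## 4. ALGORITHM AND COMPUTATIONS

It remains to compute a small cover. For a probability measure on a finite set in $R^d$, a *$\rho$-net* is a subset which meets every halfspace of measure at least $\rho$. For fixed $d$, a $\rho$-net of size $O(\rho^{-1}\log(2/\rho))$ can be found deterministically in polynomial time. For $d\le3$, size $O(1/\rho)$ can be attained [11,15]. The next proposition is the standard use of these facts [11,13].

**PROPOSITION 4.1.** *A cover of size $O(\tau\log2\tau)$, and of size $O(\tau)$ if $m\le2$, can be computed in polynomial time.*

**PROOF.** Let $\mathcal V$ be the set of those planes of $K$ which take one of the values $g_i\pm d_i$ at each of some $m+1$ affinely independent sites. It has $O(n^{m+1})$ members.

For $L\in K$, the intersection of $K$ with all the $H_i$ containing $L$ has a vertex, and this vertex is in $\mathcal V$. So the packing constraints need only be imposed for $L\in\mathcal V$. By linear programming duality, we can compute nonnegative weights on $\mathcal V$, of total $\tau$, which give weight at least $1$ to each $H_i$. A $(1/\tau)$-net for the normalized weights is a cover. ∎

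**ALGORITHM 4.2** (for computing a convex fit, given $k$, $\varepsilon$ and $\beta$).

STEP 1. Compute the set $\mathcal P$ of Lemma 2.3.

STEP 2. Solve the linear program SW.

STEP 3. Compute the means $g_i$, the variances $\sigma_i^2$ and the tolerances $d_i$.

STEP 4. Compute a cover by Proposition 4.1, and return the maximum of its planes. ∎

**THEOREM 4.3.** *Let $m$ be fixed and the data rational. With suitable parameters, Algorithm 4.2 returns a fit with*

*(a) $O(k)$ planes and error at most $15E_k$, if $m\le2$;*

*(b) $O((k/\varepsilon)^{m+2}\log(2k/\varepsilon))$ planes and error at most $(1+\varepsilon)E_k$, for any $0<\varepsilon\le1$;*

*(c) at most $Ck^{\lceil m/2\rceil+\delta}$ planes and error at most $CE_k$, for any fixed $\delta>0$, where $C=C(m,\delta)$.*

*The running time is polynomial in the input length and, in case (b), in $1/\varepsilon$.*

**PROOF.** We combine Propositions 2.4(a) and 4.1 with the bounds of Section 3.

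For (a), take $\beta^2=13$ and $\varepsilon=1/30$, and use Theorem 3.1. The error factor is $14(31/30)^2<15$.

For (b), run the algorithm with $\varepsilon'=1/\lceil7/\varepsilon\rceil$ in place of $\varepsilon$ and with $\beta^2=\varepsilon'$, and use Theorem 3.2. The error factor is $(1+\varepsilon')^3\le1+\varepsilon$.

For (c), the case $m\le2$ follows from (a). If $m\ge3$, take $\varepsilon=1$ and use Theorem 3.4 with $\delta/2$, which absorbs the logarithm.

Every step handles polynomially many rational numbers of polynomial length. ∎

The constructions of Section 3 are used only in the analysis. The degree of the running time grows with $m$, and we have not tried to minimize it.

## 5. LOWER BOUNDS

We first describe a convenient way of specifying data. Let $V$ be a space of dimension $m+2$ with a rational basis $\mathbf 1,b_0,b_1,\dots,b_m$. For $P\in V$, let $\gamma(P)$ be the coefficient of $b_0$. If $\gamma(P)>0$, write
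$$P/\gamma(P)=y\mathbf 1+b_0+x^{(1)}b_1+\dots+x^{(m)}b_m,$$
and regard $P$ as the data point $(x,y)$.

The linear functionals $\theta$ on $V$ with $\theta(\mathbf 1)=1$ correspond bijectively to the planes $L(x)=-\theta(b_0+\sum_lx^{(l)}b_l)$, and $y-L(x)=\theta(P)/\gamma(P)$. We say that $P$ has *cost* $W$ if its weight is $W\gamma(P)^2$. Its contribution to the error is then
$$W\big(\min_\theta\theta(P)\big)^2,\tag{5.1}$$
where $\theta$ runs over the planes of the fit. Any nonzero rational linear form $\gamma$ with $\gamma(\mathbf 1)=0$ arises from such a basis. Both results below extend to larger $m$ by appending zero coordinates to the sites.

The first construction represents lines by their squared equations, a device also used by Erickson [18].

**THEOREM 5.1.** *Let $m\ge4$, $C\ge1$ and $0<\delta<1$. Unless P = NP, no polynomial time algorithm always returns a fit with at most $Ck^{2-\delta}$ planes and error at most $CE_k$.*

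**PROOF.** We may take $C$ to be an integer. Let $S_1,\dots,S_h$ be nonempty subsets of $\{1,\dots,N\}$. A *hitting set* meets every $S_e$. It is NP-hard to approximate the least size of a hitting set within any constant factor [19].

Let $V$ be the space of polynomials in $s,t$ of degree at most two, and let $\gamma$ be the sum of the coefficients of $s^2$ and $t^2$. Thus $m=4$. Choose an integer $Q\ge N+1$, and put
$$k=hQ(N+4),\qquad M=10Q(Q+2),\qquad\xi=1/(100M^2),\qquad W=CN/\xi^2 .$$
We take $Q$, polynomial in $h$ and $N$, so large that $Ck^{2-\delta}<Q^2/4$.

For $1\le e\le h$, *bundle* $e$ consists of the $Q^2$ polynomials
$$\ell=t-e-(as+b)/M,\qquad a,b\in\{1,\dots,Q\}.$$
For an integer $v$ with $|v|\le Q$, let $\theta_{v,e}$ be the average of the evaluations at the two points $(v\pm1/\sqrt2,\,e)$. This functional is rational. The data points, whose sites are distinct, are as follows.

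- (i) $\ell^2$, of cost $W$, for each $\ell$ in each bundle.
- (ii) $\ell^2+(s-v)^2-1/2-\theta_{v,e}(\ell^2)$, of cost $W$, for $\ell$ in bundle $e$, $|v|\le Q$ and $v\notin S_e$.
- (iii) $(s-v)^2-1/2$, of cost $1$, for $1\le v\le N$.

Note that $|as+b|/M\le0.1$ for $|s|\le Q+1$. In particular, $0\le\theta_{v,e}(\ell^2)\le0.01$ in (ii).

Let $X$ be a smallest hitting set, and choose $v_e\in X\cap S_e$. Take all the planes $\theta_{v,e}$, together with the evaluations at $(v_e,\,e+j/M)$ for $1\le j\le Q(N+1)$. There are at most $k$ of these planes. We compute (5.1) for them.

In (i), every value is nonnegative, and the evaluation with $j=av_e+b$ gives $0$.

In (ii), the plane $\theta_{v,e}$ gives $0$. Every other chosen plane belongs to a pair $(v',e')\ne(v,e)$. If $v'\ne v$, it gives $(s-v)^2$ a value at least $1$. If $e'\ne e$, it gives $\ell^2$ a value at least $0.8^2$. So the minimum is $0$.

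In (iii), the minimum is $-1/2$ if $v$ is one of the $v_e$, and is $0$ otherwise. Hence $E_k\le|X|/4$.

Now consider any fit with fewer than $Q^2/4$ planes and error $E\le CE_k$. Since $E\le CN$, the minima for (i) and (ii) lie in $[-\xi,\xi]$. Fix $e$. Some plane $\theta$ attains the minimum in (i) for at least five members of bundle $e$. Two of them, $\ell$ and $\ell'$, have parameters $(a,b)\equiv(a',b')$ modulo $2$, so that $\ell''=(\ell+\ell')/2$ is also in the bundle. The identity $(\ell-\ell')^2=2\ell^2+2\ell'^2-4\ell''^2$ gives
$$\theta\big(((a-a')s+b-b')^2\big)\le8\xi M^2=0.08 .$$
Since $\theta(1)=1$, this excludes $a=a'$. So $|a-a'|\ge2$, and $\theta((s-s_0)^2)\le0.02$ for some $|s_0|\le Q/2$.

Write $s_0=v_0+\alpha$, with $v_0$ an integer and $0\le\alpha<1$. We have
$$(1-\alpha)(s-v_0)^2+\alpha(s-v_0-1)^2=(s-s_0)^2+\alpha(1-\alpha).$$
Hence $\theta((s-v)^2)\le0.27$ for an integer $v$ with $|v|\le Q$. If $v\notin S_e$, then $\theta$ gives the point (ii) for $\ell$ and $v$ a value at most $\xi+0.27-0.5<-\xi$, which is impossible. Thus $v\in S_e$, and its point (iii) contributes at least $0.23^2>1/20$ to $E$.

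The indices $v$ whose points (iii) contribute more than $1/20$ therefore form a hitting set. Its size is at most $20E\le5C|X|$, which gives a constant factor approximation. ∎

Finally, we show that the exponent in Theorem 4.3(b) has the right order of growth.

**THEOREM 5.2.** *Let $p\ge1$ be an integer, $m\ge24p+4$ and $C\ge1$. Unless P = NP, no polynomial time algorithm always returns a fit with at most $Ck^p$ planes and error at most $(1+1/(30p))E_k$.*

**PROOF.** Let $r=4p+1$ and $\zeta=1/(100p)$. Consider an $r$-uniform hypergraph on $\{1,\dots,N\}$, with positive rational vertex weights $\omega_v$ of total $1$. By [20], it is NP-hard to distinguish the case in which some hitting set of the edges has weight at most $1/(r-1)+\zeta$ from the case in which every hitting set has weight at least $1-\zeta$.

As in [21], we use several copies of the vertex set. Let $V$ consist of tuples of $2r$ polynomials in $t$ of degree at most two, one in each *slot*. Let $\mathbf 1=(1,\dots,1)$, and let $\gamma$ be the sum of the coefficients of $t^2$. Then $m=6r-2=24p+4$. A plane is a tuple of functionals $\theta_j$, one for each slot, with $\sum_j\theta_j(1)=1$.

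Put $k=2+2rNQ$ and $M=10(Q+1)$, where the integer $Q$ is polynomial in $N$ and satisfies $Ck^p<(Q/2)^{p+1}$. A *square* will mean a polynomial $(t-v-a/M)^2$ with integers $0\le v\le N$ and $0\le a\le Q+1$. Let $D=t^2+(t-1/M)^2+(t-2/M)^2$. The data points again have distinct sites. Those of the first three kinds have cost $4r/\xi^2$, where $\xi$ is chosen below.

- (i) A square in one slot, and zero in the others.
- (ii) For $j=1,2$: the square $t^2$ in slot $j$, and $D$ in the others.
- (iii) For each edge $e$, each injection $\psi$ of $e$ into the slots, and each $a\in\{1,\dots,Q\}^e$: the square $(t-v-a_v/M)^2$ in slot $\psi(v)$ for $v\in e$, and $D$ in the others.
- (iv) For each slot $j$ and vertex $v$: the tuple with $2(t-v)^2-1$ in slot $j$ and zero in the others, minus $\mathbf 1$. Its cost is $\omega_v$.

A point (iv) contributes $\omega_v(1+Z_{j,v})^2$, where $Z_{j,v}=\max_\theta\theta_j(1-2(t-v)^2)$.

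Suppose that $X$ is a hitting set of weight at most $1/(4p)+\zeta$. Take as planes the evaluation at $0$ in slot $1$, the same in slot $2$, and the evaluations at $v+a/M$ in any single slot, for $v\in X$ and $1\le a\le Q$. These at most $k$ planes give zero error in (i)–(iii). They give $0\le Z_{j,v}\le1$ for $v\in X$, and $Z_{j,v}=0$ otherwise. Hence
$$E_k\le2r\big(1+3(1/(4p)+\zeta)\big)=2r+1.56r/p.\tag{5.2}$$

Suppose instead that every hitting set has weight at least $1-\zeta$. Consider a fit with at most $Ck^p$ planes and error less than $4r$. The minima for (i)–(iii) lie in $[-\xi,\xi]$. Call a quantity *negligible* if its absolute value is at most $\xi$ times a fixed polynomial in $M$ and $N$. We take $1/\xi$ to be a polynomial large enough for the estimates below.

By (i), every $\theta_j$ is at least $-\xi$ on every square. So, if $\theta$ attains the minimum at a point (ii) or (iii), then $\theta_j$ is negligible on each square occurring in slot $j$ of that point. Three distinct squares form a basis of the polynomials of degree at most two, and the change of basis has polynomially bounded entries. Therefore, if $\theta_j$ is negligible on three distinct squares, it is negligible on $1$, $t$ and $t^2$. In particular, (ii) shows that every $Z_{j,v}$ is nonnegative up to a negligible amount.

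Fix $e$ and $\psi$. Some plane $\theta$ attains the minimum in (iii) for more than $2^{p+1}Q^{r-p-1}$ vectors $a$. Among these vectors, all but at most $p$ coordinates take at least three values. So $\theta_j(1)$ is negligible except in at most $p$ slots of $\psi(e)$. It follows that $\theta_j(1)\ge0.99/p$ for some $v\in e$ and $j=\psi(v)$.

Let $b=a_v$ for one of these vectors, and put $g=v+b/M$. We have
$$(t-v)^2=(b+1)(t-g)^2-b(t-g-1/M)^2+b(b+1)/M^2 .$$
Hence $\theta_j((t-v)^2)\le0.01\,\theta_j(1)$, up to a negligible amount. This gives $Z_{\psi(v),v}\ge0.9/p$.

Let $X'$ be the set of vertices $v$ with $Z_{j,v}\ge0.9/p$ in more than $r$ slots. If an edge missed $X'$, each of its vertices would have at least $r$ slots in which this inequality fails. We could then choose $\psi$ greedily among those slots, contradicting the preceding paragraph. So $X'$ is a hitting set.

Since $(1+Z)^2\ge1+2Z$, the error is at least $2r+1.8r(1-\zeta)/p$, less a negligible amount. Thus every fit with at most $Ck^p$ planes has error at least $2r+1.7r/p$. This exceeds $1+1/(30p)$ times the bound (5.2), and so the algorithm would distinguish the two cases. ∎

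We close with three questions which are not settled here. The first is whether $O(k)$ planes suffice for a polynomial time guarantee of $(1+\varepsilon)E_k$ when $m=2$ and $\varepsilon$ is fixed. The second is the best exponent in Theorem 4.3(c) for $m=3$ and for $m\ge5$. The third is whether split weights can be used in a similar way for nonconvex surfaces, for which (2.2) fails.
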